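# Proximal Gradient Dynamics for Sparse Tanh Networks: Nondegeneracy, Exponential Convergence, and Cloned Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient dynamics for training a scalar-output tanh network with an $\ell_1$ penalty on all weights and biases, without assuming a Polyak–Łojasiewicz condition. First, for one hidden layer and the square loss, we prove that for almost every data set all stationary points are nondegenerate, whatever the width, sample size and penalty parameter. Every trajectory then converges exponentially, and almost every one converges to a strict local minimizer. We then treat any depth, for the square loss and (with one penalty value excluded) the logistic loss. Here we assume that the sample size exceeds twice the number of nonzero weights at each stationary point. For data in the unit cube, this holds above a sample size independent of the widths. For almost every data set, degeneracy can then occur only where two neurons are copies of each other, and the same convergence result holds if the dynamics may merge neurons. Finally, for two hidden layers and a small penalty, we give an open set of regression data on which, without merging, the cost along some trajectory approaches its limit like $t^{-3}$.

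## I. Introduction

Many problems in learning and signal processing add an $\ell_1$ penalty to a smooth loss in order to obtain a sparse solution. The proximal gradient dynamics [2] solve such problems in continuous time, and are natural candidates for analog and neural implementation. Gokhale, Davydov and Bullo [1] proved that the cost never increases along these dynamics, for any step parameter and without convexity of the loss. They also proved exponential decay under the proximal Polyak–Łojasiewicz (PL) condition [3]. That condition is available for the LASSO. For their last example, an $\ell_1$-regularized tanh network, they obtain only monotonicity.

This paper asks whether exponential convergence holds for that problem with its cost unaltered. The $\ell_1$ penalty contributes no curvature, so nondegeneracy has to come from the data. A wide network, however, has far more weights than the data have entries.

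*Related Work:* Kurdyka–Łojasiewicz theory gives convergence of descent methods on such costs, at a rate governed by an unknown exponent [4]. This exponent has been computed for LASSO-type problems and linear networks [5]–[7]. Nondegeneracy can be forced by altering the cost, through a generic linear term [8] or a separate generic quadratic penalty on each weight [9]. The latter paper also raises the question of a single uniform penalty, in the case of weight decay. For the LASSO, generic inputs give a unique solution [10]. For unregularized networks with one hidden layer and no redundant neurons, generic nondegeneracy is known for sufficiently many samples [11] and for random target functions [12].

We use several earlier ideas: Ax's functional transcendence theorem [13], [14], Sontag's sample counting argument [11], and pole arguments from the theory of network identifiability [15], [16]. Our counterexample builds on the critical lines created by duplicated neurons [17] and on the slow convergence mechanism of Adams and Simon [18].

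*Contributions:* Theorem 3 shows that, for regression with one hidden layer and almost every data set, all stationary points are nondegenerate. No relation between the width and the sample size is needed. The key observation is that a curve of stationary neurons would force the backpropagated error into a rational subspace, which the sign vector of the $\ell_1$ norm rules out.

Theorem 5 treats any depth, and also classification with fixed labels. For almost every data set, a stationary point with fewer than $n/2$ nonzero weights, where $n$ is the sample size, is nondegenerate unless it contains cloned neurons. Lemma 6 bounds the number of nonzero weights independently of the widths. Theorem 7 deduces exponential convergence, with a merging step in the deep case. Theorem 10 shows that, with two hidden layers, clones can destroy exponential convergence on an open set of data.

Section II formulates the problem, Section III proves nondegeneracy, Section IV proves exponential convergence, and Section V gives examples.

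## II. Problem Formulation and Preliminaries

*Notation:* We write $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\|x\|_0$ for the number of nonzero entries of $x$. "Null" and "almost every" refer to Lebesgue measure. A subspace of $\mathbb R^n$ is *rational* if it is spanned by rational vectors. A trajectory *converges exponentially* to $\bar x$ if $\|x(t)-\bar x\|+|F(x(t))-F(\bar x)|\le Ce^{-ct}$ for some $C,c>0$, which may depend on the trajectory.

### A. Sparse training and the proximal gradient dynamics

The network has $d$ inputs in layer $0$, hidden layers $1,\dots,L$ of widths $N_1,\dots,N_L$, and one output neuron $o$ in layer $L+1$. A neuron $j$ has preactivation
$$u_j=\sum\nolimits_k x_{jk}h_k ,$$
where $k$ runs over the preceding layer and a constant unit $h_0=1$. Biases therefore count as weights. Input units have $h_k=\xi_k$, and hidden neurons have $h_k=\tanh u_k$. The output is $\Phi(x,\xi)=u_o$, where $x\in\mathbb R^p$ collects all weights. We write $x_{j\cdot}$ for the incoming weights of $j$, including its bias.

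Given $n$ samples and $\lambda>0$, the cost is
$$F(x)=f(x)+\lambda\|x\|_1,\qquad f(x)=\frac1n\sum_{i=1}^n\ell\bigl(\Phi(x,\xi_i),y_i\bigr). \tag{1}$$
We consider two settings.

- **Regression:** $\ell=\frac12(\Phi-y)^2$. The data set is $(\xi_i,y_i)_{i\le n}\in\mathbb R^{n(d+1)}$.
- **Classification:** $\ell=\log(1+e^{-y\Phi})$. The labels $y_i=\pm1$ are arbitrary and fixed, and the data set is $(\xi_i)_{i\le n}\in\mathbb R^{nd}$. Here we always assume $\lambda\ne|\sum_i y_i|/(2n)$.

For $\alpha>0$, the proximal gradient dynamics are
$$\dot x=-x+\operatorname{soft}_{\alpha\lambda}\bigl(x-\alpha\nabla f(x)\bigr), \tag{2}$$
where $\operatorname{soft}$ is entrywise soft thresholding. The vector field is locally Lipschitz, and the Dini derivative of the cost satisfies $D^+F\le-\|\dot x\|^2/\alpha$ by [1, Theorem 1]. Since $f\ge0$, every trajectory is bounded. By LaSalle's principle, its limit set is a nonempty connected set of stationary points.

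Evaluated on the samples, $u_j$, $h_j$ and $\Phi$ are vectors in $\mathbb R^n$. Put $z_i=\frac1n\partial_\Phi\ell(\Phi_i,y_i)$, and define the backpropagated errors by
$$\delta_o=z,\qquad \beta_k=\sum\nolimits_j x_{jk}\delta_j,\qquad \delta_k=(1-h_k^2)\odot\beta_k .$$
Then $\partial f/\partial x_{jk}=\langle\delta_j,h_k\rangle$, so $x$ is stationary exactly when
$$\langle\delta_j,h_k\rangle=-\lambda\operatorname{sign}x_{jk}\ \text{ if }x_{jk}\ne0,\qquad |\langle\delta_j,h_k\rangle|\le\lambda\ \text{ otherwise}. \tag{3}$$

### B. Nondegenerate points and clones

**Definition 1 (Nondegeneracy).** A stationary point with support $S$ is *nondegenerate* if $\nabla^2_{SS}f$ is invertible there and $|\partial_e f|<\lambda$ for every $e\notin S$.

**Definition 2 (Live neurons and clones).** A hidden neuron is *dead* if all its incoming and outgoing weights vanish. It is *live* if it has a nonzero outgoing weight and a nonzero incoming weight other than its bias. Two live neurons $k\ne k'$ of one layer are *clones* if $x_{k'\cdot}=\pm x_{k\cdot}$.

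A dead neuron has $h_k=\delta_k=0$. The partial derivatives of $f$ in all its weights therefore vanish.

**Lemma 1.** At a stationary point, every hidden neuron is live or dead. A local minimizer has no clones.

*Proof:* If $k$ has no nonzero outgoing weight, then $\delta_k=0$, and (3) gives $x_{k\cdot}=0$. If its incoming weights vanish except possibly the bias, then $h_k=c\mathbf 1$ with $|c|<1$. Hence $|\langle\delta_j,h_k\rangle|\le|c|\lambda<\lambda$ for all $j$ in the next layer, and its outgoing weights vanish. This proves the first statement.

Suppose a local minimizer has clones with $x_{k'\cdot}=\sigma x_{k\cdot}$, where $\sigma=\pm1$. For all $j$, replace $(x_{jk},x_{jk'})$ by $(x_{jk}+\tau\sigma x_{jk'},(1-\tau)x_{jk'})$. This changes no preactivation and does not increase $\|x\|_1$. For small $\tau>0$ the new point is thus also a local minimizer. But $\delta_{k'}$ has been multiplied by $1-\tau$, so (3) fails at a nonzero incoming weight of $k'$. ∎

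### C. Transversality and Ax's theorem

We use the parametric transversality theorem in the following form. If a smooth map $G(x,\zeta)$ on an open set is a submersion along $G^{-1}(b)$, then $b$ is a regular value of $G(\cdot,\zeta)$ for almost every $\zeta$. When $G$ has more components than $x$, this means that $b$ is not attained.

Let $\mathcal M$ be the field of complex-valued meromorphic functions on a real interval. Let $\mathrm d:\mathcal M\to\Omega_{\mathcal M/\mathbb C}$ be the universal derivation into its Kähler differentials. This derivation is purely algebraic: it does not impose the rule $\mathrm de^\varphi=e^\varphi\mathrm d\varphi$.

**Theorem 2 (Ax).** Let $\varphi_1,\dots,\varphi_r$, with $r\ge1$, be analytic functions on the interval, no nontrivial rational combination of which is constant. Put $E_\nu=e^{\varphi_\nu}$. Then:

1. the differentials $\mathrm d\varphi_\nu-\mathrm dE_\nu/E_\nu$ are linearly independent over $\mathcal M$;
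2. the field $\mathbb C(\varphi,E)$ has transcendence degree at least $r+1$ over $\mathbb C$.

Statement 2 is [13, Theorem 3]. Statement 1 is the main step in its proof; see also [14, Section 3].

We apply the theorem as follows. Given finitely many real analytic functions $u_i$, choose integer combinations $\varphi_\nu$ of the $2u_i$ that form a $\mathbb Z$-basis of the group generated by the $2u_i$ modulo constants. Then, for some $m_i\in\mathbb Z^r$ and $\kappa_i>0$,
$$2u_i=\sum\nolimits_\nu m_{i\nu}\varphi_\nu+\log\kappa_i,\qquad \tanh u_i=\frac{\kappa_iE^{m_i}-1}{\kappa_iE^{m_i}+1}. \tag{4}$$

## III. Nondegeneracy of the Stationary Points

Our first main result places no restriction on the size of the network.

**Theorem 3 (One hidden layer of any width).** Consider regression with $L=1$, and any $n$, $d$, $N_1$ and $\lambda>0$. For almost every data set, every stationary point of (1) is nondegenerate.

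*Proof:* Let $X\in\mathbb R^{n\times(d+1)}$ have rows $(1,\xi_i^\top)$. Consider a live neuron with outgoing weight $a$ and incoming weights $w$ supported on $T$. Put
$$u=X_Tw,\qquad h=\tanh u,\qquad \delta=a(1-h^2)\odot z .$$
By (3), the pair $(a,w)\in\mathbb R\times\mathbb R^T$ solves
$$\langle z,h\rangle=-\lambda s_a,\qquad X_T^\top\delta=-\lambda s, \tag{5}$$
for signs $s_a\in\{\pm1\}$ and $s\in\{\pm1\}^T$. The neurons interact only through $z$, which we treat as a free parameter until Step 4. We assume that the entries of the $\xi_i$ are algebraically independent over $\mathbb Q$, which excludes a null set.

*Step 1: If $\Lambda\subset\mathbb R^n$ is a rational subspace and $s\in X_T^\top\Lambda$, then $X_T^\top\Lambda=\mathbb R^T$.*

Let the columns of $Q\in\mathbb Q^{n\times k}$ be a basis of $\Lambda$, and put $M=X_T^\top Q$. The bias row of $M$, if present, is rational. It is nonzero because $s$ lies in the range of $M$. All other entries of $M$ are algebraically independent over $\mathbb Q$. Hence $M$ and $[M\ \ s]$ each have the largest rank attainable by varying those entries.

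Suppose $k<|T|$. Setting $k$ non-bias rows equal to $\tau I_k$ gives $[M\ \ s]$ a minor of order $k+1$ equal to $\pm\tau^k+O(\tau^{k-1})$. So $[M\ \ s]$ has rank $k+1$, a contradiction. Thus $k\ge|T|$, and $M$ has rank $|T|$.

*Step 2: For every $z\in\mathbb R^n$, the solutions of (5) are isolated.*

Otherwise the solution set, being analytic, contains a nonconstant analytic arc $(a(\tau),w(\tau))$. The second equation in (5) determines $a$ from $w$, so $w$ is nonconstant. Differentiating the first equation in $\tau$ gives
$$0=\langle\delta,X_Tw'\rangle=-\lambda s^\top w' .$$
Hence $s^\top w$ is constant.

In $\Omega_{\mathcal M/\mathbb C}$, put $\omega_i=\mathrm du_i-\mathrm dh_i/(1-h_i^2)$. By (5),
$$\sum\nolimits_i\delta_i\omega_i=-\lambda\,\mathrm d(s^\top w)-a\,\mathrm d\langle z,h\rangle=0 .$$
Write $u_1,\dots,u_n$ as in (4). Then
$$2\omega_i=\sum\nolimits_\nu m_{i\nu}\bigl(\mathrm d\varphi_\nu-\mathrm dE_\nu/E_\nu\bigr),$$
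so Theorem 2 gives $\sum_i m_{i\nu}\delta_i=0$ for every $\nu$. That is, $\delta(\tau)$ lies in the rational subspace
$$\Lambda=\Bigl\{q\in\mathbb R^n:\ \sum\nolimits_i m_{i\nu}q_i=0\text{ for all }\nu\Bigr\},$$
which is $\mathbb R^n$ if $u$ is constant. By (5) and Step 1, $X_T^\top\Lambda=\mathbb R^T$. By (4), however, $\langle q,u\rangle=(X_T^\top q)^\top w$ is constant for each $q\in\Lambda$. So $w$ is constant, a contradiction.

*Step 3: Bad neurons are rare.*

Call a solution of (5) *bad* if the Jacobian of (5) in $(a,w)$ is singular there, or if $|\langle\delta,X_m\rangle|=\lambda$ for some $m\notin T$. Fix $z$. Let $T'$ be $T$, or $T$ with one index added, and put
$$G(a,w,X)=\bigl(\langle z,h\rangle,\ X_{T'}^\top\delta\bigr).$$
At a point where all entries of $G$ are $\pm\lambda$, three variations show that $G$ is a submersion.

- For a non-bias index $m\in T'$, multiply the column $X_m$ by a scalar, and divide $w_m$ by it if $m\in T$. This rescales the entry $\langle\delta,X_m\rangle$ and no other.
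- Rescale $a$. This fixes the first entry and rescales all the others, which supplies the bias direction if needed.
- Vary $w_m$ for some $m\in T$. This changes the first entry at the nonzero rate $\langle\delta,X_m\rangle/a$.

By parametric transversality, for each $z$ there is no bad solution for almost every $X$.

Let $Z$ be $\mathbb R^n$ or one of the two hyperplanes $\langle z,\mathbf 1\rangle=\pm\lambda$. The pairs $(X,z)$ that admit a bad solution form a $\sigma$-compact set. By Fubini's theorem, for almost every $X$ the points $z\in Z$ that admit a bad solution are null in $Z$, for all three choices of $Z$. Fix such an $X$.

*Step 4: From $z$ to the labels.*

Fix a sign pattern for $x$ in which every hidden neuron is live or dead. Let $S$ be its support and $U\subset\mathbb R^S$ the corresponding open orthant. If the output bias is nonzero, let $Z$ be the hyperplane imposed by (3). Otherwise let $Z=\mathbb R^n$.

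Let $\Gamma\subset U\times Z$ consist of the pairs $(x,z)$ for which every live neuron solves (5). A stationary point $x\in U$ for the labels $y$ gives a point of $\Gamma$ with
$$y=\Phi(x)-nz. \tag{6}$$
Let $\Gamma'\subset\Gamma$ be the analytic subset on which some neuron is bad, or on which the output bias is zero and $|\langle z,\mathbf 1\rangle|=\lambda$.

Decompose $\Gamma'$ into countably many manifolds on which the projection to $Z$ has constant rank. By Step 3, this rank is less than $\dim Z$. By Step 2, only the output bias can vary continuously in a fiber, so the fibers have dimension at most $n-\dim Z$. Each manifold thus has dimension less than $n$, and the image of $\Gamma'$ under (6) is null. For $y$ outside this image, all the inequalities in Definition 1 hold.

Finally, the map $(x,z)\mapsto\nabla_S\langle z,\Phi(x)\rangle$ on $U\times\mathbb R^n$ is a submersion along $\Gamma\setminus\Gamma'$. Indeed, the block of each neuron is invertible in its own weights, and the component $\langle z,\mathbf 1\rangle$ of the output bias, if present, depends only on $z$. In the coordinates $(x,y)$ given by (6), this map is $\nabla_Sf$. By parametric transversality, $\nabla^2_{SS}f$ is invertible at all remaining stationary points for almost every $y$. There are finitely many sign patterns, and Fubini's theorem in $(X,y)$ completes the proof. ∎

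**Remark 4.** Step 2 is needed for every $z$, and not only for almost every $z$. A wide network could otherwise hold $z$ at an exceptional value and absorb changes in the labels by sliding its neurons along curves of solutions.

In deeper networks the neurons do not decouple, and Theorem 10 will show that the conclusion of Theorem 3 can fail. Among sufficiently sparse points, clones are the only obstruction.

**Theorem 5 (Any depth).** Consider regression or classification, with any depth, widths, $n$ and $\lambda>0$. For almost every data set, every stationary point $x$ without clones and with $2\|x\|_0<n$ is nondegenerate. In particular, every local minimizer with $2\|x\|_0<n$ is nondegenerate.

*Proof:* If all hidden neurons are dead, only the output bias needs attention, and $f$ has positive second derivative in it. Degeneracy then requires $x=0$, together with $\lambda=|\sum_i y_i|/n$ in regression or $\lambda=|\sum_i y_i|/(2n)$ in classification. The first case is null and the second was excluded.

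Otherwise fix a support $S$ of size $q<n/2$, for which every hidden neuron is live or dead, and fix signs $s$ on $S$. Let $U\subset\mathbb R^S$ be the open set of points with these signs and no clones. Let $\mathcal E\supset S$ be the set of weights that touch no dead neuron. Let $\zeta_i$ be $(\xi_i,y_i)$ in regression and $\xi_i$ in classification. By Lemma 11, for $x\in U$ and $0\ne v\in\mathbb R^{\mathcal E}$, the function
$$\zeta_i\mapsto v^\top\nabla_x\ell\bigl(\Phi(x,\xi_i),y_i\bigr)$$
is nonconstant.

Apply Lemma 12 to $\nabla_Sf$, with $m=q$. For almost every data set, $-\lambda s$ is a regular value, so $\nabla^2_{SS}f$ is invertible at the stationary points in $U$. For $e\in\mathcal E\setminus S$, apply it to $(\nabla_Sf,\partial_ef)$, with $m=q+1$. For almost every data set, the values $(-\lambda s,\pm\lambda)$ are not attained on $U$. For $e\notin\mathcal E$ we have $\partial_ef=0$.

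A finite union over $S$, $s$ and $e$ proves the first statement. The second follows from Lemma 1. ∎

The sparsity condition is automatic when $n>2p$. The penalty can also enforce it when $p$ is arbitrarily large.

**Lemma 6 (Sparsity independent of the widths).** Suppose $\|\xi_i\|_\infty\le1$ and $|y_i|\le1$ for all $i$. Put $M_0=d$, $M_{L+1}=1$ and $M_l=2(2\lambda)^{-2^{L+1-l}}$ for $1\le l\le L$. At every stationary point, hidden layer $l$ has at most $M_l$ live neurons. Consequently
$$\|x\|_0\le q^\star(\lambda,L,d):=\sum_{l=1}^{L+1}M_l(M_{l-1}+1).$$

*Proof:* By (3), $\lambda\|x_{j\cdot}\|_1=-\langle\delta_j,u_j\rangle$ for every neuron $j$. For the output neuron this gives $0\le-\langle z,\Phi\rangle\le\frac12$, because $(y-\Phi)\Phi\le\frac14$ and $t/(1+e^t)\le\frac12$.

We also have $\|z\|_1\le1$. This is immediate in classification. In regression, $\langle z,\Phi\rangle\le0$ gives $\|\Phi-y\|_2\le\|y\|_2\le\sqrt n$, which implies it.

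Put $B_l=\lambda^{-1}\sum_k\|\beta_k\|_1$, summed over layer $l$. The two bounds give $B_L\le1/(2\lambda^2)$. Since $|u|(1-\tanh^2u)\le\frac12$, a hidden neuron satisfies $\lambda\|x_{j\cdot}\|_1\le\frac12\|\beta_j\|_1$. Therefore
$$B_{l-1}\le\lambda^{-1}\sum\nolimits_j\|x_{j\cdot}\|_1\|\beta_j\|_1\le\tfrac12B_l^2 ,$$
and $B_l\le M_l$ by downward induction. Each live neuron $k$ satisfies $\lambda=|\langle\delta_k,h_m\rangle|\le\|\beta_k\|_1$ for some $m$, so it contributes at least $1$ to $B_l$. ∎

## IV. Exponential Convergence of the Cost

Clones can be removed by a rule that only compares costs.

**Definition 3 (Dynamics with merging).** Let $k\ne k'$ be neurons of one hidden layer, neither previously removed, and let $\sigma=\pm1$. The corresponding *merge* replaces $x_{jk}$ by $x_{jk}+\sigma x_{jk'}$ for all $j$. It then *removes* $k'$ by setting all its incoming and outgoing weights to zero. The *dynamics with merging* follow (2) and, at each positive integer time, apply the first merge in a fixed order that strictly lowers $F$, if there is one.

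**Theorem 7 (Exponential convergence without a PL hypothesis).** Fix the architecture and $\lambda>0$, and consider the following assumptions.

- (A1) The problem is regression and $L=1$.
- (A2) Every stationary point satisfies $2\|x\|_0<n$. This holds if $n>2p$, or if the data satisfy the bounds of Lemma 6 and $n>2q^\star(\lambda,L,d)$.

For almost every data set and every $\alpha>0$:

1. under (A1), every trajectory of (2) converges exponentially to a stationary point, and for almost every $x(0)$ the limit is a strict local minimizer;
2. under (A2), every trajectory of (2) either converges exponentially or has only limit points with clones, none of which is a local minimizer;
3. under (A2), the dynamics with merging perform finitely many merges and satisfy both conclusions of statement 1;
4. under either assumption, every local minimizer $\bar x$ is strict, and the proximal PL condition holds near $\bar x$ with reference value $F(\bar x)$.

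*Proof:* Nondegenerate stationary points are isolated, hence countable in number. Statements 1, 2 and 4 therefore follow from Theorems 3 and 5 together with Lemmas 1 and 13.

For statement 3, let $V_A$ be the coordinate subspace on which the neurons of a set $A$ are dead. It is invariant under (2), so removed neurons stay dead. There are at most $\sum_lN_l$ merges, and after the last one the state follows (2).

Let $\bar x$ be a limit point of the state along integer times. It is stationary. If it had clones, merging them would preserve $\Phi$ and strictly lower $\|\bar x\|_1$. By continuity, the same merge would lower $F$ near $\bar x$, so another merge would occur. Hence $\bar x$ has no clones, and Theorem 5 and Lemma 13 give exponential convergence.

By Lemma 13, the points of $V_A$ that flow to a nondegenerate stationary point other than a local minimizer are null in $V_A$. The flow maps on $V_A$ have locally Lipschitz inverses, and a merge is a linear surjection $V_A\to V_{A\cup\{k'\}}$. Both kinds of map pull null sets back to null sets. There are countably many possible histories of merges and merge times, so the exceptional initial conditions form a null set. ∎

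**Remark 8.** At a nondegenerate local minimizer with nonempty support $S$, any rate $c<\min\{1,\alpha\lambda_{\min}(\nabla^2_{SS}f)\}$ is admissible. The output of the soft threshold in (2) has support exactly $S$ after a finite time. Both facts follow from (7) in the Appendix.

## V. Applications and Examples

*Example #1: The moons experiment.* The network in [1] has two inputs, hidden widths $8$ and $2$, and $n=200$ samples. We read it with penalized biases and with the output entering the cross-entropy as a logit. Then $p=45$, so (A2) holds.

**Corollary 9.** For this network, fix any labels and any $\lambda>0$ other than $|\sum_iy_i|/400$, and let the inputs have a joint density. With probability one, for every $\alpha>0$, every trajectory of (2) that accumulates at a local minimizer converges to it exponentially. With merging, almost every trajectory converges exponentially to a strict local minimizer.

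*Proof:* Apply statements 2 and 3 of Theorem 7. ∎

*Example #2: Slow convergence with two hidden layers.* The second alternative in statement 2 of Theorem 7 does occur, and perturbing the data does not remove it.

**Theorem 10 (Persistent slow trajectories).** Consider regression with $d=1$, $L=2$, $N_1,N_2\ge2$ and $n\ge8$. For every sufficiently small $\lambda>0$ there is a nonempty open set of data sets with the following property. For every $\alpha>0$, some trajectory of (2) converges to a point $\bar x$ with
$$\|x(t)-\bar x\|\asymp t^{-1},\qquad F(x(t))-F(\bar x)\asymp t^{-3}.$$

*Proof:* See Appendix B. ∎

For widths $2$ and $2$ we have $p=13$, so for $n\ge27$ these data sets also satisfy (A2).

## VI. Discussion

For regression with one hidden layer and almost all data, the proximal gradient dynamics converge exponentially at every width and from every initial condition. This statement is false with two hidden layers. It is recovered at every depth, under (A2), by merging neurons.

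The rates obtained depend on the data, and the limits need not be global minimizers. Two questions remain open. We do not know whether the condition $2\|x\|_0<n$ can be dropped for local minimizers of deep networks. We also do not know whether almost every trajectory of a deep network avoids clones without merging. The vector field can be nonsmooth at such points, so the usual stable manifold argument does not apply.

## Appendix

### A. Technical Results

**Lemma 11 (Infinitesimal identifiability).** Suppose $x$ has no clones, every hidden neuron is live or dead, and at least one is live. Let $v\ne0$ vanish on the weights that touch dead neurons. Then $\dot\Phi=v^\top\nabla_x\Phi(x,\cdot)$ is not identically zero. Moreover, $\partial_\Phi\ell(\Phi,y)\,\dot\Phi$ is nonconstant in $(\xi,y)$ in regression, and nonconstant in $\xi$ for each $y=\pm1$ in classification.

*Proof:* In this proof, dots denote derivatives in the direction $v$. Delete the dead neurons and restrict $\xi$ to a generic line. On this line the first-layer preactivations remain nonconstant and distinct up to sign, and their nonzero variations remain nonzero. We may therefore assume $d=1$.

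Put $K_{-1}=\mathbb C$ and $K_0=\mathbb C(\xi)$. For $1\le l\le L+1$, choose $\varphi^l$ and $E^l$ as in (4) for the preactivations of layer $l$, and put $K_l=K_{l-1}(E^l)$. For $j$ in layer $l$, we have $u_j,\dot u_j\in K_{l-1}$ and $h_j=\tanh u_j\in K_l$. We prove by induction on $l$ that:

- (a) the entries of $E^l$ are algebraically independent over $K_{l-1}$;
- (b) the functions $1$ and $h_j^a$, for $j$ in layer $l$ and $a\ge1$, are linearly independent over $K_{l-1}$.

Use (b) for layer $l-1$, or the independence of $1$ and $\xi$ if $l=1$. It shows that the $u_j$ of layer $l$ are nonconstant and distinct up to sign. It also shows that a real combination of them lies in $K_{l-2}$ only if it is constant. Since $\varphi^1,\dots,\varphi^{l-1}$ have entries in $K_{l-2}$, the entries of $\varphi^1,\dots,\varphi^l$ are jointly independent over $\mathbb Q$ modulo constants. They all lie in $K_l$. By Theorem 2, the generators $\xi,E^1,\dots,E^l$ of $K_l$ are algebraically independent. This proves (a).

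By (a), the $h_j$ are rational functions, with constant coefficients, of indeterminates over $K_{l-1}$. It thus suffices to prove (b) over $\mathbb C$. Substitute $E^l_\nu=t^{c_\nu}$, choosing the integer vector $c$ so that $m\mapsto c^\top m$ is injective on $\{0\}\cup\{\pm m_j\}$. After changing the signs of some $u_j$, we get
$$h_j=\frac{\kappa_jt^{\mu_j}-1}{\kappa_jt^{\mu_j}+1},$$
where the $\mu_j$ are positive integers and the pairs $(\kappa_j,\mu_j)$ are distinct.

In a nontrivial linear relation, take an occurring index $j$ with largest $\mu_j$. Then $t_0=\kappa_j^{-1/\mu_j}e^{\mathrm i\pi/\mu_j}$ is a pole of $h_j$. It is a pole of another occurring $h_{j'}$ only if $\mu_{j'}/\mu_j$ is an odd integer. That forces $\mu_{j'}=\mu_j$ and then $\kappa_{j'}=\kappa_j$, which is impossible. So the pole cannot cancel, and (b) follows.

Now suppose $\dot u_j\equiv0$ for a neuron $j$ in layer $l+1\ge2$. Then
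$$v_{j0}+\sum\nolimits_{k\ne0}\bigl(v_{jk}h_k+x_{jk}(1-h_k^2)\dot u_k\bigr)=0 .$$
By (b), $x_{jk}\dot u_k=0$ for all $k\ne0$, and $v_{j\cdot}=0$. Every neuron has a nonzero outgoing weight. Hence $\dot\Phi\equiv0$ would propagate down to the first layer and give $v=0$.

So $\dot\Phi\not\equiv0$, and $(\Phi-y)\dot\Phi$ is nonconstant. If $\dot\Phi/(1+e^{y\Phi})$ were constant, the constant would be nonzero, so $e^{y\Phi}\in K_L$. This contradicts (a) for $l=L+1$. ∎

**Lemma 12 (Many samples give transversality).** Let $U\subset\mathbb R^q$ be open, and let $G_1,\dots,G_n:U\times\mathbb R^D\to\mathbb R^m$ be analytic. Suppose $v^\top G_i(x,\cdot)$ is nonconstant for all $i$, all $x\in U$ and all $v\ne0$. If $n\ge q+m$, then any given $b\in\mathbb R^m$ is a regular value of $x\mapsto\sum_iG_i(x,\zeta_i)$ for almost every $\zeta\in\mathbb R^{nD}$.

*Proof:* Let $\mathcal B$ be the set of $(x,v,\zeta)$ with $\|v\|=1$ and $\nabla_{\zeta_i}(v^\top G_i)=0$ for all $i$. Fix a point of $\mathcal B$. By analyticity and nonconstancy, for each $i$ some $\zeta_i$-derivative of $v^\top G_i$ of positive order vanishes there while its $\zeta_i$-gradient does not.

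These $n$ equations involve different blocks $\zeta_i$, so they are independent. Thus $\mathcal B$ is covered by countably many manifolds of dimension
$$q+(m-1)+nD-n<nD,$$
and its projection to $\mathbb R^{nD}$ is null. For $\zeta$ outside this projection, $\sum_iG_i$ is a submersion at $(x,\zeta)$ for every $x\in U$. Apply parametric transversality on the open set where $\sum_iG_i$ is a submersion. ∎

**Lemma 13 (Dynamics near a nondegenerate point).** Let $\bar x$ be a nondegenerate stationary point with support $S$, and put $H=\nabla^2_{SS}f(\bar x)$.

1. The stationary point $\bar x$ is isolated, and any trajectory of (2) that accumulates at it converges to it exponentially.
2. If $H\succ0$ or $S=\emptyset$, then $\bar x$ is a strict local minimizer, and the proximal PL condition holds near it.
3. Otherwise $\bar x$ is not a local minimizer, and its basin is null in every invariant coordinate subspace that contains it.

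*Proof:* Put $R(x)=\nabla_Sf(x)+\lambda\operatorname{sign}\bar x_S$. Near $\bar x$, the dynamics (2) read
$$\dot x_S=-\alpha R(x),\qquad \dot x_{S^c}=-x_{S^c}. \tag{7}$$
The eigenvalues of this analytic system are those of $-\alpha H$, together with $-1$ if $S^c\ne\emptyset$. So $\bar x$ is hyperbolic, and hence isolated. Limit sets are connected, so statement 1 follows from the stable manifold theorem and the local Lipschitz continuity of $F$.

If $H$ has a negative eigenvalue, then $\bar x$ is not a local minimizer. Any coordinate subspace containing $\bar x$ contains $\mathbb R^S$. If it is invariant, the local stable manifold therefore has positive codimension in it. The basin is a countable union of preimages of this manifold under flow maps, which proves statement 3.

For statement 2, let $c,C$ denote positive constants. Near $\bar x$ we have $F(x)\ge F(x_S,0)+c\|x_{S^c}\|_1$, so $\bar x$ is a strict local minimizer. The proximal PL condition of [1] asks that $\frac12\mathcal D(x)\ge\mu(F(x)-F(\bar x))$ for some $\mu>0$, where
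$$\mathcal D(x)=\frac2\alpha\max_{x'}\Bigl\{\langle\nabla f(x),x-x'\rangle-\frac{\|x-x'\|^2}{2\alpha}+\lambda\|x\|_1-\lambda\|x'\|_1\Bigr\}.$$
Taking $x'=(x_S-\alpha R,0)$ gives $\mathcal D\ge\|R\|^2+c\|x_{S^c}\|_1$. The condition now follows from
$$F(x)-F(\bar x)\le C\bigl(\|x_S-\bar x_S\|^2+\|x_{S^c}\|_1\bigr),\qquad \|x_S-\bar x_S\|\le C\bigl(\|R\|+\|x_{S^c}\|_1\bigr).\qquad∎$$

### B. Proof of Theorem 10

Extra neurons can be kept dead, so assume $N_1=N_2=2$. Index the first layer by $k=\pm1$ and the second by $j=\pm1$. Consider the face on which the second-layer and output biases vanish and the other ten weights are positive. Use the linear coordinates
$$u_k=(w+k\epsilon_1)\xi+b+k\epsilon_0,\qquad x_{jk}=\tfrac12(W+j\rho+k\gamma+jk\eta),\qquad x_{oj}=\tfrac12(a+j\kappa).$$
On this face $\|x\|_1=2w+2b+2W+a$. Exchanging both pairs of neurons preserves $F$ and negates the *odd* variables $(\epsilon_1,\epsilon_0,\rho,\gamma,\kappa)$.

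*Step 1: A critical segment.* When the odd variables vanish,
$$\Phi=a\psi,\qquad \psi=\tanh(Wh),\qquad h=\tanh(w\xi+b).$$
So $F$ reduces to a function $\tilde F(w,b,W,a)$ that does not involve $\eta$. Write $h'=1-h^2$ and $h''=-2hh'$, and likewise for $\psi$. Products inside inner products are entrywise. A critical point of $\tilde F$ is characterized by
$$\langle z,aW\psi'h'\xi\rangle=\langle z,aW\psi'h'\rangle=\langle z,a\psi'h\rangle=-2\lambda,\qquad \langle z,\psi\rangle=-\lambda. \tag{8}$$
By symmetry, it yields a segment $|\eta|<W$ of critical points of $F$ on the face. Along this segment, the Hessian does not couple the odd variables to the others.

*Step 2: A degenerate point on the segment.* Put $\epsilon=\epsilon_1\xi+\epsilon_0$, $\nu=\rho h+\eta h'\epsilon$ and $\tau=\epsilon_1+\epsilon_0$. To second order in the odd variables,
$$\Phi=a\psi+a\psi'\bigl(\tfrac12Wh''\epsilon^2+\gamma h'\epsilon\bigr)+\tfrac12a\psi''\nu^2+\kappa\psi'\nu .$$
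By (8), the Hessian form in these variables is
$$Q_\eta=\langle z,\ aW\psi'h''\epsilon^2+a\psi''\nu^2\rangle-\frac{4\lambda}{W}\gamma\tau-\frac{4\lambda}{a}\kappa\Bigl(\rho+\frac{\eta\tau}{W}\Bigr).$$
Thus $\gamma$ and $\kappa$ act as multipliers for the constraints $\tau=\rho=0$. For any $v=(1,-1,0,\gamma,\kappa)$ we have $Q_\eta(v)=A+\eta^2B$, where
$$A=\langle z,aW\psi'h''(\xi-1)^2\rangle,\qquad B=\langle z,a\psi''h'^2(\xi-1)^2\rangle .$$
Suppose that
$$A<0<A+W^2B, \tag{9}$$
and let $\eta_0\in(0,W)$ solve $A+\eta_0^2B=0$. At $(1,-1,0)$, the differential of the first term of $Q_{\eta_0}$ vanishes on the line $\tau=\rho=0$. It is therefore a combination of the two constraint functionals, and suitable $\gamma,\kappa$ put $v$ in the kernel of $Q_{\eta_0}$.

Let $\bar x$ be the point of the segment with $\eta=\eta_0$. Both $v$ and $\partial_\eta$ lie in the kernel $\mathcal K$ of the Hessian on the face at $\bar x$. Moreover,
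$$D^3F(\bar x)[\partial_\eta,v,v]=2\eta_0B\ne0 .$$
So the restriction $P$ of the cubic Taylor term to $\mathcal K$ is nonzero.

*Step 3: An open set of data.* Take $w=b=W=a=1$. By Theorem 2, applied to $2(\xi+1)$ and $2h$, the functions $\xi,h,\psi$ are algebraically independent. The eight functions
$$1,\quad \psi',\quad \psi,\quad \psi'h,\quad \psi'h',\quad \psi'h'\xi,\quad \psi'h''(\xi-1)^2,\quad \psi''h'^2(\xi-1)^2$$
are polynomials in $\xi,h,\psi$ with distinct leading monomials, so they are linearly independent. Choose $n\ge8$ inputs on which they remain independent.

Choose $z^0\in\mathbb R^n$ whose inner products with these functions are, in order,
$$0,\quad 0,\quad -1,\quad -2,\quad -2,\quad -2,\quad -1,\quad 4 .$$
Set $y=\psi-n\lambda z^0$. Then $z=\lambda z^0$, conditions (8) and (9) hold, and $f$ has zero partial derivatives in the three vanishing biases.

The Hessian of $\tilde F$ equals $\frac1nJ^\top J+O(\lambda)$, where $J$ has the independent columns $\psi'h'\xi$, $\psi'h'$, $\psi'h$ and $\psi$. It is positive definite for small $\lambda$. By the implicit function theorem, the critical point persists for all nearby data. So do (9) and the strict inequalities in (3) for the three biases. For these data, $\bar x$ is stationary and (7) holds near it. The face is therefore locally invariant, and on it (2) is the gradient flow of $\alpha F$.

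*Step 4: A slow trajectory.* Take a $C^5$ center manifold of this gradient flow at $\bar x$. It is a graph over $\mathcal K$, tangent to $\mathcal K$. In the coordinate $\chi\in\mathcal K$,
$$\dot\chi=-\alpha\nabla P(\chi)+O(\|\chi\|^3),\qquad F=F(\bar x)+P(\chi)+O(\|\chi\|^4).$$
Write $\chi=r\vartheta$ with $\|\vartheta\|=1$, and divide the vector field by $\alpha r$. This gives the $C^1$ system
$$r'=-3rP(\vartheta)+O(r^2),\qquad \vartheta'=-\nabla_{\mathrm{sphere}}P(\vartheta)+O(r).$$
Let $\vartheta_*$ maximize $P$ on the unit sphere. Since $P$ is odd and nonzero, $P_*=P(\vartheta_*)>0$. At $(0,\vartheta_*)$ the radial eigenvalue is $-3P_*$, and the angular eigenvalues are nonnegative. The stable manifold is thus a curve transverse to $r=0$.

Along its branch in $r>0$, the original dynamics satisfy $\vartheta\to\vartheta_*$ and $\dot r\sim-3\alpha P_*r^2$. Hence $r\sim1/(3\alpha P_*t)$ and $F-F(\bar x)\sim P_*r^3$. ∎

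## References

[1] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: Monotonicity, exponential convergence, and applications," arXiv:2409.10664, 2024.

[2] S. Hassan-Moghaddam and M. R. Jovanović, "Proximal gradient flow and Douglas–Rachford splitting dynamics: Global exponential stability via integral quadratic constraints," *Automatica*, vol. 123, 2021.

[3] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[4] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.

[5] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, 2018.

[6] P. Chen, R. Jiang, and P. Wang, "Error bound analysis for the regularized loss of deep linear neural networks," arXiv:2502.11152, 2025.

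[7] C. Josz and W. Ouyang, "Computing Kurdyka–Łojasiewicz exponents via composition and symmetry," arXiv:2602.22553, 2026.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM J. Optim.*, vol. 26, 2016.

[9] N. Bottman, Y. Cooper, and A. Lerario, "How regularization affects the geometry of loss functions," arXiv:2307.15744, 2023.

[10] R. J. Tibshirani, "The lasso problem and uniqueness," *Electron. J. Stat.*, vol. 7, 2013.

[11] E. D. Sontag, "Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets," *Adv. Comput. Math.*, vol. 5, 1996.

[12] F. Benning and S. Dereich, "In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods," preprint, 2025.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

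[14] J. Kirby, "The theory of the exponential differential equations of semiabelian varieties," *Selecta Math.*, vol. 15, 2009.

[15] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoam.*, vol. 10, 1994.

[16] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," *Adv. Math.*, vol. 376, 2021.

[17] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Networks*, vol. 13, 2000.

[18] D. Adams and L. Simon, "Rates of asymptotic convergence near isolated singularities of geometric extrema," *Indiana Univ. Math. J.*, vol. 37, 1988.
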